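\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Exceed-Average Phenomenon: A Short Proof for Exponentially Correlated Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian signal with exponential autocorrelation, observed in white Gaussian noise, can yield more mutual information per second in a finite window than on the whole time axis. Zhu, Zhang, Wan, and Dai proved this exceed-average phenomenon by Jensen's inequality and a second-moment calculation, provided that the signal power is below a threshold. In this paper, we prove it by a termwise comparison of two series. The resonant frequencies of the exponential kernel increase with its decay rate, while its trace stays fixed. Integrating over the decay rate then gives the strict inequality for every positive power and every window length. For the same model, a shift of the summation index shows that the excess information is less than that carried by the strongest subchannel.
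\end{abstract}

\section{Introduction}
Shannon's formulas for the Gaussian waveform channel \cite{Shannon} describe long observations. For a stationary Gaussian signal with integrable autocorrelation and power spectral density (PSD) in additive white Gaussian noise (AWGN), the mutual information per second $C(T)$ in the window $[0,T]$ tends to a spectral integral $C_{\rm av}$ as $T\to\infty$; see, e.g., \cite{Liu}. This limit alone does not compare the two quantities at a finite $T$.

Zhu, Zhang, Wan, and Dai \cite[Theorem~2]{Zhu} made the comparison for the autocorrelation $Pe^{-\alpha|\tau|}$ and the noise PSD $n_0/2$. They showed that for all $T,n_0,\alpha>0$ there is a $\delta>0$ such that $C(T)>C_{\rm av}$ whenever $0<P<\delta$, and named this the exceed-average phenomenon. Their proof differentiates in $P$, normalizes the eigenvalues of the autocorrelation into a probability distribution, and applies Jensen's inequality. It then computes the trace of the iterated kernel, solves an algebraic inequality for $\delta$, and integrates back. The longer version \cite{ZhuLong} also treats the limit $T\to0^+$ for every $P$, and asks for a proof that covers all $T$ and $P$.

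Other proofs can be assembled from classical tools. The closest is the Berezin--Lieb inequality \cite{Berezin}, \cite[Proposition~2.1]{Camper}, which gives $C(T)\ge C_{\rm av}$ for general spectra and needs no explicit eigenvalues. That route uses the Fourier transforms of the eigenfunctions, the Plancherel and Parseval identities, and Jensen's inequality, whose equality case must then be excluded. One can also evaluate $C(T)$ exactly, either by Duncan's theorem \cite{Duncan} and the Riccati equation of the optimal filter, or by Hadamard factorization \cite{Gao}. Thus, large powers are within the reach of known methods, and what this paper offers is a simpler argument. The contributions are the following.

\begin{itemize}
\item We prove the theorem of Zhu \emph{et al.} for every $P>0$. Apart from the eigenvalue formula, which is part of their statement, the proof uses Mercer's trace formula and the monotonicity of the arctangent. It needs no convexity, second moment, or choice of threshold. We have not found this argument in the literature.
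\item In the same model, we obtain an upper bound on $C(T)-C_{\rm av}$ from the same comparison. It shows that $C(T)\to C_{\rm av}$, with an explicit $O(1/T)$ error.
\end{itemize}

{\it Organization}: Section~II sets up the model. Section~III records the classical spectrum and trace of the exponential kernel. Section~IV contains the proof and the upper bound, and Section~V concludes. The eigenvalue formula is rederived in Appendix~A, so no result of \cite{Zhu} is assumed.

{\it Notations}: Logarithms are natural; $\omega$ is the angular frequency; $R_X(\tau)$ and $S_X(\omega)$ are the autocorrelation and the PSD of $X(t)$; $\mathcal{L}^2([0,T])$ is the space of real square-integrable functions on $[0,T]$.

\section{The Finite-Time and Average Mutual Information}
This section defines the two rates to be compared. Let $T,n_0,\alpha,P>0$. The signal $X(t)$ is a zero-mean stationary Gaussian process with
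\begin{equation}
    R_X(\tau)=Pe^{-\alpha|\tau|},\qquad
    S_X(\omega)=\frac{2\alpha P}{\alpha^2+\omega^2}.
    \label{eq_model}
\end{equation}
It is observed on $[0,T]$ in independent AWGN of PSD $n_0/2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of the integral operator with kernel $R_X(s-t)$ on $\mathcal{L}^2([0,T])$. They are the signal variances of the parallel Gaussian subchannels in the window. As in the statement of \cite[Theorem~2]{Zhu}, the finite-time rate is defined by $C(T):=I(T)/T$, where
\begin{equation}
    I(T):=\frac12\sum_{k=1}^{\infty}\log\left(1+\frac{\lambda_k}{n_0/2}\right),
    \label{eq_I}
\end{equation}
and the average rate is
\begin{equation}
    C_{\rm av}:=\frac{1}{4\pi}\int_{-\infty}^{\infty}
    \log\left(1+\frac{S_X(\omega)}{n_0/2}\right)\dd\omega .
    \label{eq_Cav}
\end{equation}

\section{The Mercer Spectrum of the Exponential Kernel}
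Subsection~\ref{sub_mercer} states Mercer's theorem. Subsection~\ref{sub_trace} applies it to the exponential kernel with an arbitrary decay rate.

\subsection{The Mercer Expansion}\label{sub_mercer}
Let $K$ be a real, continuous, symmetric kernel on $[0,T]^2$ whose integral operator has no negative eigenvalue. Let $\mu_k$ be its nonzero eigenvalues, counted with multiplicity, and let $\phi_k$ be corresponding orthonormal eigenfunctions. Mercer's theorem \cite{Mercer} states that $K(s,t)=\sum_k\mu_k\phi_k(s)\phi_k(t)$, with uniform convergence. Setting $s=t$ and integrating gives the trace formula
\begin{equation}
    \sum_k\mu_k=\int_0^T K(t,t)\dd t .
    \label{eq_mercer}
\end{equation}

\subsection{Eigenvalues and Trace}\label{sub_trace}
For $a>0$ and an integer $k\ge1$, define the resonant frequency $\omega_k(a)$ as the positive solution of
\begin{equation}
    \omega T+2\arctan(\omega/a)=k\pi .
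    \label{eq_freq}
\end{equation}
There is exactly one, since the left-hand side increases continuously and strictly from $0$ to $\infty$ on $\omega\ge0$.

\begin{lemma}[Classical spectrum of the exponential kernel]\label{lem_spec}
For all $a,T>0$, the nonzero eigenvalues of the kernel $e^{-a|s-t|}$ on $[0,T]$ are the numbers $2a/(a^2+\omega_k(a)^2)$, $k\ge1$, each with multiplicity one.
\end{lemma}
\begin{IEEEproof}
The standard calculation \cite[Ch.~3]{VanTrees} is written out in Appendix~A.
\end{IEEEproof}

Taking $a=\alpha$ and multiplying by $P$, we get
\begin{equation}
    \lambda_k=S_X(\omega_k(\alpha)),
    \label{eq_lambda}
\end{equation}
which is the eigenvalue formula in the hypothesis of \cite[Theorem~2]{Zhu}. Since $e^{-a|s-t|}$ equals $1$ on the diagonal, \eqref{eq_mercer} becomes
\begin{equation}
    \sum_{k=1}^{\infty}\frac{2a}{a^2+\omega_k(a)^2}=T
    \qquad\text{for every }a>0 .
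    \label{eq_trace}
\end{equation}
The case $a=\alpha$ is the power constraint $\sum_k\lambda_k=PT$ used in \cite{Zhu}, and it shows that $I(T)\le PT/n_0<\infty$. The idea of our proof is to use \eqref{eq_trace} at decay rates $a$ larger than that of the signal.

\section{Proof of the Exceed-Average Phenomenon}
Subsection~\ref{sub_main} proves the exceed-average inequality. Subsection~\ref{sub_upper} bounds the excess from above.

\subsection{The Inequality at Every Power}\label{sub_main}

\begin{theorem}[Exceed-average phenomenon, exponential autocorrelation]\label{th_main}
For the signal \eqref{eq_model} in AWGN of PSD $n_0/2$, and for all positive $T$, $n_0$, $\alpha$, and $P$,
\begin{equation}
    C(T)>C_{\rm av}=\frac12\left(\sqrt{\alpha^2+\frac{4\alpha P}{n_0}}-\alpha\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\beta:=\sqrt{\alpha^2+4\alpha P/n_0}>\alpha$. Then
\begin{equation}
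    \log\left(1+\frac{S_X(\omega)}{n_0/2}\right)
    =\log\frac{\beta^2+\omega^2}{\alpha^2+\omega^2}
    =\int_\alpha^\beta\frac{2a\dd a}{a^2+\omega^2}.
    \label{eq_log}
\end{equation}
The integrand is positive, so sums and integrals of it may be taken in any order. Its integral over $\omega\in\mathbb{R}$ is $2\pi$, and hence $C_{\rm av}=(\beta-\alpha)/2$.

The left-hand side of \eqref{eq_freq} is strictly increasing in $\omega$ and strictly decreasing in $a$. Therefore $\omega_k(\alpha)<\omega_k(a)$ for all $k$ and all $a>\alpha$. By \eqref{eq_lambda}, \eqref{eq_log}, and \eqref{eq_trace},
\begin{equation}
    \begin{aligned}
    2I(T)&=\int_\alpha^\beta\sum_{k=1}^{\infty}\frac{2a}{a^2+\omega_k(\alpha)^2}\dd a\\
         &>\int_\alpha^\beta\sum_{k=1}^{\infty}\frac{2a}{a^2+\omega_k(a)^2}\dd a
          =(\beta-\alpha)T .
    \end{aligned}
    \label{eq_main}
\end{equation}
Dividing by $2T$ proves the theorem.
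\end{IEEEproof}

In particular, \cite[Theorem~2]{Zhu} holds with any $\delta>0$.

\begin{remark}
The substitution $a^2=\alpha^2+4\alpha p/n_0$ turns \eqref{eq_log} into an integral over the power $p\in[0,P]$, a device already used in \cite[Appendix~A]{Zhu}. The growth of $\omega_k(a)$ with $a$ is the familiar monotonicity of Robin eigenvalues in the boundary parameter; see, e.g., \cite{Laugesen}. The step added here is to bound the integrand in \eqref{eq_main}, term by term, by the trace of a different exponential kernel.
\end{remark}

\begin{remark}
A threshold on $P$ cannot be avoided by an argument that, like the one in \cite{Zhu}, uses only the sum and the sum of squares of the nonnegative numbers $\lambda_k/P$. Indeed, for $n$ nonnegative numbers with sum $T$, the sum of squares takes every value in $[T^2/n,T^2]$. So some finite list has the same two sums. For that list, \eqref{eq_I} is $O(\log P)$ as $P\to\infty$, whereas $C_{\rm av}$ grows like $\sqrt P$.
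\end{remark}

\subsection{Compatibility with the Shannon Limit}\label{sub_upper}
The inequality in \eqref{eq_main} reverses when the strongest subchannel is left out.

\begin{theorem}[The excess is less than one subchannel]\label{th_upper}
Under the assumptions of {\bf Theorem~\ref{th_main}},
\begin{equation}
    \begin{aligned}
    0<I(T)-TC_{\rm av}&<\frac12\log\left(1+\frac{\lambda_1}{n_0/2}\right)\\
    &<\frac12\log\left(1+\frac{4P}{n_0\alpha}\right).
    \end{aligned}
    \label{eq_upper}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first inequality is {\bf Theorem~\ref{th_main}}. By \eqref{eq_freq}, we have $(k-1)\pi<\omega_k(a)T<k\pi$ for every $a>0$. Hence $\omega_{k+1}(\alpha)>\omega_k(a)$, and \eqref{eq_trace} gives
\begin{equation}
    \int_\alpha^\beta\sum_{k=1}^{\infty}\frac{2a}{a^2+\omega_{k+1}(\alpha)^2}\dd a
    <(\beta-\alpha)T=2TC_{\rm av}.
\end{equation}
By \eqref{eq_lambda} and \eqref{eq_log}, the left-hand side equals $2I(T)-\log(1+2\lambda_1/n_0)$. This proves the second inequality. The third follows from $\lambda_1<S_X(0)=2P/\alpha$.
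\end{IEEEproof}

The last bound in \eqref{eq_upper} does not depend on $T$. Thus $C(T)=C_{\rm av}+O(1/T)$ for the signal \eqref{eq_model}. This recovers, for this signal, the limit $C(\infty)=C_{\rm av}$ that is anticipated in \cite{Zhu} and known in greater generality \cite{Liu}.

\section{Conclusions}
For an exponentially correlated Gaussian signal in AWGN, the exceed-average inequality follows from two facts: the resonant frequencies increase with the decay rate of the kernel, and the trace does not depend on it. The resulting comparison holds at every power and window length, and it also bounds the excess information uniformly in $T$. The argument relies on the exponential form of the kernel. We have not determined whether a similar termwise comparison exists for other rational spectra.

\section*{Appendix A\\ Proof of Lemma~\ref{lem_spec}}
For a continuous function $\phi$, let $u=M_a\phi$ be given by
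\begin{equation}
    u(s)=\int_0^s e^{-a(s-t)}\phi(t)\dd t+\int_s^T e^{-a(t-s)}\phi(t)\dd t .
\end{equation}
If $A(s)$ and $B(s)$ denote the two integrals, then $u'=a(B-A)$ and $A(0)=B(T)=0$. Hence
\begin{gather}
    -u''+a^2u=2a\phi, \label{eq_ode}\\
    u'(0)=au(0),\qquad u'(T)=-au(T). \label{eq_bc}
\end{gather}
For any twice continuously differentiable $v\not\equiv0$ that satisfies \eqref{eq_bc}, integration by parts gives
\begin{equation}
    -\int_0^T v''v\dd t=\int_0^T (v')^2\dd t+av(0)^2+av(T)^2>0 .
    \label{eq_pos}
\end{equation}
This rules out $v''=a^2v$, so $M_a\phi$ is the only solution of \eqref{eq_ode}--\eqref{eq_bc}.

An eigenfunction of $M_a$ with eigenvalue $\mu\ne0$ is continuous, because the kernel is. Consequently, $M_a\phi=\mu\phi$ holds if and only if $\phi$ satisfies \eqref{eq_bc} and
\begin{equation}
    -\phi''=(2a/\mu-a^2)\phi .
\end{equation}
For $\phi\not\equiv0$, \eqref{eq_pos} forces $2a/\mu-a^2=\omega^2$ with $\omega>0$, that is, $\mu=2a/(a^2+\omega^2)$. The solutions that meet the condition at $0$ are the multiples of $\sin(\omega t+\theta)$, where $\theta=\arctan(\omega/a)$. The condition at $T$ then reads
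\begin{equation}
    \begin{aligned}
    0&=\omega\cos(\omega T+\theta)+a\sin(\omega T+\theta)\\
     &=\sqrt{a^2+\omega^2}\,\sin(\omega T+2\theta).
    \end{aligned}
\end{equation}
Since $\omega T+2\theta>0$, this holds exactly when $\omega=\omega_k(a)$ for some $k\ge1$. Each eigenspace is spanned by the single function $\sin(\omega t+\theta)$, which proves {\bf Lemma~\ref{lem_spec}}.

\end{document}
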